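# A Short Proof of the Multi-Scale Regret Bound for Online Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The online model selection framework of Foster, Kale, Mohri and Sridharan (2017) rests on one theorem: the regret of their MultiScaleFTPL algorithm to each expert is governed by that expert's own loss range and prior weight. We give a short, self-contained proof. It uses the identity $\max\{a,b\}=(a+b+|a-b|)/2$, a telescoping sum and a Chernoff bound. The proof covers the original min-max strategy, adaptive adversaries, and the strong form of the theorem in which the comparator is chosen in hindsight. It also shows that simply playing the perturbed leader achieves the same bound. One numerical constant in the printed algorithm must be increased, and we show by example that a correction is necessary.

## 1 Introduction

Model selection asks a learner to compete with many hypothesis classes at once while paying only for the class that turns out to be useful. For independent samples, structural risk minimization provides such *oracle inequalities* (Vapnik, 1982). In online learning, the natural plan is to run one algorithm per class and treat these algorithms as experts.

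The obstacle is that richer classes can have much larger losses, and a standard experts bound charges every comparator for the largest range. Foster et al. (2017, Theorem 1) removed this obstacle. If expert $i$ has losses in $[-c_i,c_i]$ and prior weight $\pi_i$, their algorithm has regret $O\big(c_i\sqrt{n\log(nc_i/\pi_i)}\big)$ to that expert over $n$ rounds. All of their oracle inequalities are derived from this result.

Their proof passes through the minimax theorem, symmetrization with an independent copy of the loss, a reduction to the vertices of a box, and a comparison inequality established by case analysis. Later work reached bounds of this kind with other algorithms, using coin betting and black-box reductions (Cutkosky and Orabona, 2018) or weighted entropy (Chen et al., 2021; Pérez-Ortiz and Koolen, 2022). How much of this machinery does the theorem need?

Very little, it turns out. In each round the algorithm minimizes an objective over all distributions on the experts, so it is enough to exhibit one good distribution. We show that the point mass on the perturbed leader is always good enough. If a rival $i$ overtakes the leader $j$, it does so by at most $c_i+c_j$, and one fresh random sign for each of the two pays for this.

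**A correction.** The algorithm's penalty has a leading constant $\kappa$, printed as $5$. The last step of the original proof takes a factor of $2$ out of the perturbation but not out of the penalty, so it really treats $\kappa=10$. Our proof works for every $\kappa\ge4\sqrt2\approx5.66$. This includes $\kappa=10$, and it includes the printed formula if its logarithm is read in base $2$. With $\kappa=5$ and natural logarithms, the stated bound fails for some instances with exponentially many experts (Proposition 1).

### 1.1 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$, $\Delta_N$ for the probability simplex, $e_i$ for its vertices, $g[i]$ for a coordinate, and $g_{1:t}$ for $(g_1,\dots,g_t)$. A *sign vector* is a uniformly random element of $\{\pm1\}^N$. Logarithms are natural, and inside $O(\cdot)$ they are understood to be at least $1$.

**Setup and goals.** The learner knows the horizon $n$, scales $c_1,\dots,c_N\ge1$, and a prior $\pi\in\Delta_N$. In round $t$ it picks an expert $i_t$ at random. It then observes a vector $g_t$ in
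$$\mathcal C=\{g\in\mathbb R^N:\ |g[i]|\le c_i\text{ for all }i\}$$
and loses $g_t[i_t]$. The adversary may choose $g_t$ using the learner's strategy and everything that happened in earlier rounds, but not the learner's random draws in round $t$.

The target regret to expert $i$ is
$$B(i)=\kappa\,c_i\sqrt{n\Lambda_i},\qquad\text{where}\quad\Lambda_i=\log\frac{4c_i^2n}{\pi_i}\ge\log4 .$$
If $\pi_i=0$, then $B(i)=\infty$ and $i$ drops out of every maximum below.

## 2 Online Model Selection

### 2.1 Multi-scale aggregation

For a distribution $p\in\Delta_N$ and a score vector $v$, define
$$F(p,v)=\max_{g\in\mathcal C}\Big[\langle p,g\rangle+\max_i\big(v[i]-g[i]\big)\Big].$$

> **Algorithm 1: MultiScaleFTPL$(c,\pi)$.** For $t=1,\dots,n$:
>
> 1. Draw fresh independent sign vectors $\sigma_{t+1},\dots,\sigma_n$ and form the scores
> $$v_t[i]=-\sum_{s<t}g_s[i]+4c_i\sum_{s>t}\sigma_s[i]-B(i).$$
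> 2. Choose $p_t$ by one of two rules.
>    - *Min-max rule:* $p_t\in\arg\min_{p\in\Delta_N}F(p,v_t)$.
>    - *Leader rule:* $p_t=e_{j_t}$, where $j_t\in\arg\max_i v_t[i]$.
> 3. Play $i_t\sim p_t$ and observe $g_t$.

With the min-max rule, this is the algorithm of Foster et al. (2017).

**Theorem 1.** *Let $\kappa\ge4\sqrt2$. Under either rule, Algorithm 1 satisfies*
$$\mathbb E\Big[\sum_{t=1}^ng_t[i_t]-\min_{i\in[N]}\Big\{\sum_{t=1}^ng_t[i]+B(i)\Big\}\Big]\le1.\tag{1}$$
*In particular, for any such constant $\kappa$,*
$$\mathbb E\Big[\sum_{t=1}^ng_t[i_t]-\sum_{t=1}^ng_t[i]\Big]\le B(i)+1=O\Big(c_i\sqrt{n\log(nc_i/\pi_i)}\Big)\qquad\forall i\in[N].\tag{2}$$

Inequality (2) is the conclusion of the original theorem. Inequality (1) gives the stronger version stated in its footnote.

The full proof is in Appendix A.1. It keeps the potential, or *relaxation*, of Foster et al. (2017):
$$\mathbf{Rel}(g_{1:t})=\mathbb E_{\sigma_{t+1:n}}\max_i\Big[-\sum_{s\le t}g_s[i]+4c_i\sum_{s>t}\sigma_s[i]-B(i)\Big].\tag{3}$$
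Each round removes one sign vector from (3) and inserts one loss vector. The new step, Lemma 1, shows that this exchange lowers the potential by at least the expected loss of the leader.

The next proposition describes what happens at the printed constant. It plays no part in the proof of Theorem 1.

**Proposition 1.** *Let $\kappa=5$, and run Algorithm 1 with either rule.*

*(a) Inequality (1) holds with right-hand side $(N^7/n^9)^{1/32}$. Hence the $O(\cdot)$ bound in (2) holds whenever $N\le n^{25/7}$.*

*(b) For arbitrarily large $n$, there is an instance in which the expected regret to an expert with $c_i=1$ and $\pi_i=1/2$ is at least $n/(2e)$.*

### 2.2 Online convex optimization

For completeness we recall how Foster et al. (2017) turn Theorem 1 into oracle inequalities. These reductions are theirs, and they work with either rule. Fix $\kappa=6$.

Suppose sub-algorithm $i$ predicts $w_t^i\in\mathcal W_i$ and has regret at most $\mathbf{Reg}_n(i)$ against $\mathcal W_i$ on losses $f_1,\dots,f_n$. Assume that $0\in\mathcal W_i$ and that, in some norm depending on $i$, the set $\mathcal W_i$ lies within distance $R_i$ of $0$ and each $f_t$ is $L_i$-Lipschitz on it, with $R_iL_i\ge1$. Run Algorithm 1 with $c_i=R_iL_i$ and $g_t[i]=f_t(w_t^i)-f_t(0)$, and predict $w_t=w_t^{i_t}$.

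**Corollary 1.** *These predictions satisfy*
$$\mathbb E\Big[\sum_{t=1}^nf_t(w_t)-\min_i\Big\{\inf_{w\in\mathcal W_i}\sum_{t=1}^nf_t(w)+\mathbf{Reg}_n(i)+B(i)\Big\}\Big]\le1 .$$

**Application: uniformly convex Banach spaces.** Suppose $\frac12\|\cdot\|^2$ is $\lambda$-strongly convex with respect to $\|\cdot\|$, which forces $\lambda\le1$. Let the losses be convex and $L$-Lipschitz, with $L\ge1$. We use the standard fact that Mirror Descent with this regularizer and step size $(R/L)\sqrt{\lambda/n}$ has regret at most $RL\sqrt{n/\lambda}$ on the ball of radius $R$ (see Srebro et al., 2011; Hazan, 2016). Aggregate its instances for the radii $1,e,\dots,e^n$ under the uniform prior.

**Corollary 2.** *For every $w$ in the space,*
$$\mathbb E\Big[\sum_{t=1}^nf_t(w_t)-\sum_{t=1}^nf_t(w)\Big]\le O\Big(L(\|w\|+1)\sqrt{n\log\big((\|w\|+1)Ln\big)/\lambda}\Big).$$

### 2.3 Supervised learning

Now let sub-algorithm $i$ predict in $[-R_i,R_i]$ and have regret at most $\mathbf{Reg}_n(i)$ against an arbitrary function class $\mathcal F_i$. Suppose $f_t=\ell(\cdot,y_t)$ is $L_i$-Lipschitz on that interval. The proof of Corollary 1 uses no property of the benchmark, so the corollary holds with $\inf_{h\in\mathcal F_i}\sum_t\ell(h(x_t),y_t)$ in place of the infimum over $\mathcal W_i$.

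## 3 Discussion and Further Directions

**Related work.** The closest argument is that of Foster et al. (2017). The relaxation (3) and the three-step outline are theirs, and our final step is a direct version of their maximal inequality. They also reduce to two experts, though only after the minimax and symmetrization steps. Lemma 1 replaces their whole admissibility argument, including both of its auxiliary comparison results. Relaxations and their use with random playout come from Rakhlin et al. (2012), and the comparator-dependent version from Foster et al. (2015).

Following the perturbed leader goes back to Hannan (1957) and Kalai and Vempala (2005). Hutter and Poland (2005) added penalties derived from a prior. For a single scale, Rakhlin et al. (2012) already obtained leader rules from random playout, and Devroye et al. (2013) studied random-walk perturbations. Those two analyses estimate the probability that the top scores are nearly tied. Lemma 1 holds for every score vector, tied or not, so no such estimate is needed.

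There are two other routes to multi-scale bounds.

- Cutkosky and Orabona (2018) run a one-dimensional parameter-free learner in each coordinate, impose a constraint through a distance-function penalty, and rescale. A complete proof includes the analysis of that learner and of the constraint reduction.
- Bubeck et al. (2017) introduced Mirror Descent with weighted entropy. This approach was developed by Chen et al. (2021), Pérez-Ortiz and Koolen (2022), and Jacobsen and Cutkosky (2023); see also Orabona (2019, Section 6.9) and Balsubramani (2026). It gives the shortest earlier proofs we know. They involve an implicitly normalized update, a second-order estimate, and a way to remove the resulting terms that depend on other experts' scales.

Both routes concern different algorithms, so neither proves the theorem for MultiScaleFTPL. Even if only the regret bound is wanted, the proof for the leader rule needs no regularizer, projection, optimality condition or duality. Those methods do offer features that ours lacks, including deterministic weights and, in some versions, data-dependent bounds.

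**Computational efficiency.** Foster et al. (2017) asked whether their min-max step can be solved in time linear in $N$ and strongly polynomial in the scales. Cutkosky and Orabona (2018) obtained linear time with a different algorithm. Theorem 1 shows that the step can be skipped: a round of the leader rule takes $N$ binomial draws and $O(N)$ arithmetic operations, whatever the scales are.

**Data-dependent bounds.** Lemma 1 charges the full amount $c_i+c_j$ even when the losses are small. It would be interesting to find an equally direct argument that replaces $c_i^2n$ by $\sum_tg_t[i]^2$.

## References

- A. Balsubramani (2026). The concentration game: Bayesian updating, regret, and information. arXiv:2608.18061.
- S. Bubeck, N. R. Devanur, Z. Huang and R. Niazadeh (2017). Multi-scale online learning and its applications to online auctions. arXiv:1705.09700.
- L. Chen, H. Luo and C.-Y. Wei (2021). Impossible tuning made possible: A new expert algorithm and its applications. *COLT*. arXiv:2102.01046.
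- A. Cutkosky and F. Orabona (2018). Black-box reductions for parameter-free online learning in Banach spaces. *COLT*. arXiv:1802.06293.
- L. Devroye, G. Lugosi and G. Neu (2013). Prediction by random-walk perturbation. *COLT*. arXiv:1302.5797.
- D. J. Foster, S. Kale, M. Mohri and K. Sridharan (2017). Parameter-free online learning via model selection. *NIPS*. arXiv:1801.00101.
- D. J. Foster, A. Rakhlin and K. Sridharan (2015). Adaptive online learning. *NIPS*.
- J. Hannan (1957). Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games* 3, 97–139.
- E. Hazan (2016). *Introduction to Online Convex Optimization*. arXiv:1909.05207.
- M. Hutter and J. Poland (2005). Adaptive online prediction by following the perturbed leader. *JMLR* 6. arXiv:cs/0504078.
- A. Jacobsen and A. Cutkosky (2023). Unconstrained online learning with unbounded losses. arXiv:2306.04923.
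- A. Kalai and S. Vempala (2005). Efficient algorithms for online decision problems. *JCSS* 71, 291–307.
- F. Orabona (2019, revised). *Online Learning: A Modern Introduction Using Convex Optimization*. arXiv:1912.13213.
- M. F. Pérez-Ortiz and W. M. Koolen (2022). Luckiness in multiscale online learning. *NeurIPS*.
- A. Rakhlin, O. Shamir and K. Sridharan (2012). Relax and localize: From value to algorithms. arXiv:1204.0870.
- N. Srebro, K. Sridharan and A. Tewari (2011). On the universality of online mirror descent. *NIPS*.
- V. Vapnik (1982). *Estimation of Dependences Based on Empirical Data*. Springer.

## A Proofs

### A.1 Multi-scale FTPL algorithm

**Proof of Theorem 1.**

*Initial condition.* At $t=n$ no signs remain in (3), so the left side of (1) equals $\mathbb E\big[\sum_tg_t[i_t]+\mathbf{Rel}(g_{1:n})\big]$.

*Admissibility.* Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds and $g_t$. Under this conditioning, the signs drawn in round $t$ are still independent and uniform. Either rule ensures $F(p_t,v_t)\le F(e_{j_t},v_t)$ for a leader $j_t$. By Lemma 1 below,
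$$
\begin{aligned}
\mathbb E_t\,g_t[i_t]+\mathbf{Rel}(g_{1:t})
&=\mathbb E_t\Big[\langle p_t,g_t\rangle+\max_i\big(v_t[i]-g_t[i]\big)\Big]\\
&\le\mathbb E_t\,F(e_{j_t},v_t)\\
&\le\mathbb E_t\,\mathbb E_{\sigma_t}\max_i\big(v_t[i]+4c_i\sigma_t[i]\big)=\mathbf{Rel}(g_{1:t-1}).
\end{aligned}
$$
Taking expectations and summing over $t$ bounds the left side of (1) by $\mathbf{Rel}(\emptyset)$, the value of (3) at $t=0$.

*Final value.* For any $\eta_i>0$ we have $\max_ix_i\le\sum_ie^{\eta_ix_i}/\eta_i$. A random sign $\varepsilon$ satisfies $\mathbb Ee^{a\varepsilon}=\cosh a\le e^{a^2/2}$. Therefore
$$\mathbf{Rel}(\emptyset)\le\sum_i\frac1{\eta_i}\exp\big(8\eta_i^2c_i^2n-\eta_iB(i)\big).\tag{4}$$
Take $\eta_i=\sqrt{\Lambda_i/(8c_i^2n)}$. The exponent is then $(1-\kappa/\sqrt8)\Lambda_i\le-\Lambda_i$, so
$$\mathbf{Rel}(\emptyset)\le\sum_i\sqrt{\frac{8c_i^2n}{\Lambda_i}}\cdot\frac{\pi_i}{4c_i^2n}=\sum_i\frac{\pi_i}{\sqrt{2c_i^2n\Lambda_i}}\le1.\qquad\blacksquare$$

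**Lemma 1.** *If $j\in\arg\max_iv[i]$ and $\sigma$ is a sign vector, then*
$$F(e_j,v)\le\mathbb E\max_k\big(v[k]+4c_k\sigma[k]\big).$$

**Proof.** Call the right side $A$. We must show that $v[i]+g[j]-g[i]\le A$ for every $i$ and every $g\in\mathcal C$.

For $i=j$, this holds because $v[j]=\mathbb E\big(v[j]+4c_j\sigma[j]\big)\le A$.

For $i\ne j$, keep only $i$ and $j$ in the maximum and use $v[j]\ge v[i]$:
$$A\ge v[i]+4\,\mathbb E\max\{c_i\sigma[i],c_j\sigma[j]\}=v[i]+2\,\mathbb E\big|c_i\sigma[i]-c_j\sigma[j]\big|\ge v[i]+c_i+c_j .$$
The equality follows from $\max\{a,b\}=(a+b+|a-b|)/2$. The last step holds because the two signs differ with probability $1/2$. Finally, $c_i+c_j\ge g[j]-g[i]$. $\blacksquare$

### A.2 The printed constant

**Proof of Proposition 1.** (a) The derivation of (4) did not use the value of $\kappa$. With $\kappa=5$ and $\eta_i=B(i)/(16c_i^2n)$, the $i$th term of (4) equals
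$$\frac{16c_i\sqrt n}{5\sqrt{\Lambda_i}}\Big(\frac{\pi_i}{4c_i^2n}\Big)^{25/32}\le n^{-9/32}\pi_i^{25/32},$$
since $c_i\ge1$ and $16\cdot4^{-25/32}/(5\sqrt{\log4})<0.93$. By concavity, $\sum_i\pi_i^{25/32}\le N^{7/32}$. The resulting bound $(N^7/n^9)^{1/32}$ is at most $\sqrt n$ when $N\le n^{25/7}$.

(b) *The instance.* Let $n=4m+1$ with $m$ large. Let $q$ be the probability that $4m$ independent signs sum to at least $2m$, and put $M=\lfloor1/q\rfloor$. Take one small expert with scale $1$ and prior weight $1/2$, and $M$ large experts with scale $n$ and prior weight $1/(2M)$. Each large expert loses $n$ in round $1$, and all other losses are $0$. It suffices to show that $i_1$ is a large expert with probability at least $1/(2e)$.

*The penalties.* The Binomial$(4m,1/4)$ distribution takes $n$ values and has mode $m$, so $\binom{4m}{m}(1/4)^m(3/4)^{3m}\ge1/n$. Hence
$$q\ge\binom{4m}{m}2^{-4m}\ge\frac1n\Big(\frac{16}{27}\Big)^m .$$
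Each large expert therefore has $\Lambda_i=\log(8n^3M)\le m\log(27/16)+O(\log m)$. Since $\log(27/16)<9/16$, their common penalty is at most $7.5\,nm$ for large $m$.

*A clear leader.* Consider the event that, in round $1$, exactly one large expert $j$ has sign sum at least $2m$. Since $1/(2M)\le q\le1/M$, this event has probability $Mq(1-q)^{M-1}\ge1/(2e)$. On it:

- $v_1[j]\ge8nm-7.5\,nm=nm/2$;
- every other large expert scores at least $4n$ less than $j$;
- the small expert scores at most $16m$.

For large $m$ it follows that $v_1[j]-v_1[i]\ge2n\ge c_i+c_j$ for all $i\ne j$, and so $F(e_j,v_1)=v_1[j]$. For any $p\ne e_j$, the loss vector with $g[j]=0$ and all other entries $1$ gives
$$F(p,v_1)\ge1-p[j]+v_1[j]>v_1[j].$$
Both rules therefore play $j$ on this event. $\blacksquare$

### A.3 Proofs for Section 2.2

**Proof of Corollary 1.** The Lipschitz assumption gives $|g_t[i]|\le R_iL_i=c_i$, so (1) applies. The terms $f_t(0)$ cancel. It remains to bound each $\sum_tf_t(w_t^i)$ by the regret guarantee of sub-algorithm $i$. $\blacksquare$

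**Proof of Corollary 2.** If $\|w\|\le e^n$, one of the balls contains $w$ and has radius $R\le e(\|w\|+1)$. By Corollary 1, the expected regret to $w$ is at most
$$RL\sqrt{n/\lambda}+6RL\sqrt{n\log\big(4R^2L^2n(n+1)\big)}+1,$$
which has the stated order because $\lambda\le1$.

If $\|w\|>e^n$, the regret to $w$ exceeds the regret to $0$ by at most $Ln\|w\|\le L\|w\|\sqrt{n\log\|w\|}$. The regret to $0$ is covered by the first case. $\blacksquare$
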